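# Dimension-Free Lower Bounds and Near-Optimal Exact Policies for Gaussian Mixture Steering in Noise-Free Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much cost can be saved over the linear program (LP) of Balci and Bakolas for steering one Gaussian mixture to another. The system is linear, controllable and noise-free, the cost is quadratic, and the mixtures have $r$ and $t$ components. We first show that a concave program in $rt$ variables bounds the cost of every feasible policy from below. Its error is at most $2\kappa(\sqrt{\log r}+\sqrt{\log t})^2$, where $\kappa$ is an operator norm built from the cost and the covariances, and the constant is asymptotically sharp. For $M$ copies of a system that share their mixture component, we deduce that the LP loses $\chi\sqrt M+O(1)$, with an explicit $\chi\ge0$. We then refine the lower bound to any additive accuracy $\varepsilon$ and construct a matching policy whose terminal distribution is exactly the target. In a real-arithmetic model, and for fixed $\kappa/\varepsilon$, its expected running time is polynomial in the dimension and in the magnitude of the costs relative to $\varepsilon$, and quasi-polynomial in $rt$.

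## I. Introduction

This paper concerns the least cost at which a discrete-time linear system can carry one Gaussian mixture model (GMM) to another. Balci and Bakolas [1] solve a covariance steering problem for each pair of components and combine the solutions through an LP. Their policy reaches the target exactly and needs no grid on the state space. It is optimized, however, only within a class of policies that move whole Gaussian components. We ask how far its cost is from the optimum over all policies, and whether the difference can be recovered while keeping both advantages.

*Literature Review:* For the squared Euclidean cost, the value of the LP is the squared mixture Wasserstein distance of [2], [3]. Delon and Desolneux [3] compare it with the Wasserstein distance through traces of the covariances, which allows a loss in cost proportional to the dimension $n$. Constrained, Markovian and entropic versions of the component-wise construction appear in [4]–[6].

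The closest work is that of Huang [7] on the entropic problem. In fixed dimension and with mismatched weights, Huang shows that the loss grows linearly with the separation of the means. The slope is identified by cutting each component optimally, and the same mechanism underlies Section III. Huang also gives lower bounds from potentials with $K$ terms, with error $O(K^{-1/n}\log^2K)$. For discrete measures smoothed by small noise, Ding and Niles-Weed [8] find a dichotomy according to whether the optimal plan is a unique matching. Theorem 2 is a counterpart for growing dimension. None of these works locates the optimal cost within an error independent of both the dimension and the means.

Several tools are borrowed. The reduction of steering to static transport is standard [9]. Our first program has the form of the separable matching problem of Galichon and Salanié [10]. We use Talagrand's inequality [11] and its algorithmic version by Beigi, Etesami, Mahmoody and Najafi [12]. The comparison of Ornstein–Uhlenbeck kernels with quadratic costs follows the ideas of [13], [14].

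*Main Contributions:* First, we prove a non-asymptotic lower bound for all feasible policies and find its worst-case error (Theorem 1). Second, we compute the loss of the LP for many copies of a system, up to a bounded remainder (Theorem 2). Third, we give a family of lower bounds with error at most $\theta\log(rt)$ for every $\theta>0$. For comparison, the usual error bound for entropic regularization is of order $n\theta\log(1/\theta)$ [15]. Finally, we turn these bounds into exactly feasible policies, with the running times stated in Theorem 3. Their guaranteed excess cost does not grow with the optimal cost.

## II. Problem Formulation

**Notation:** The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $\mathrm{KL}(\nu)$ is the relative entropy of $\nu$ with respect to $\gamma$. We write $\|x\|_Q^2=x^{\mathrm T}Qx$, and logarithms are natural. For $\tau:\mathbb R^n\to[0,1]$ with $\bar\tau=\int\tau\,d\gamma>0$, let $\gamma_\tau=\tau\gamma/\bar\tau$. Then
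$$\mathrm{KL}(\gamma_\tau)\le\log(1/\bar\tau).\tag{1}$$

We use Talagrand's inequality in the following form [11], [12]. Let $v\sim\nu\ll\gamma$. Let $F_k$ be the conditional distribution function of $v_k$ given $v_1,\dots,v_{k-1}$, and let $\Phi$ be the standard normal distribution function. Then $\hat v_k=\Phi^{-1}(F_k(v_k))$ defines a vector $\hat v\sim\gamma$ with
$$\mathbb E\|v-\hat v\|^2\le2\,\mathrm{KL}(\nu).\tag{2}$$

**Problem Setup and Formulation:** The system is $x_{k+1}=A_kx_k+B_ku_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The cost is
$$\mathcal J=\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x_k'\|_{Q_k}^2,\qquad R_k\succ0,\quad Q_k\succeq0 .$$
The initial and target distributions are
$$\rho_0=\sum_{i=1}^rp_i\,\mathcal N(\mu_i^0,\Sigma_i^0),\qquad\rho_1=\sum_{j=1}^tq_j\,\mathcal N(\mu_j^1,\Sigma_j^1),$$
with positive weights, positive definite covariances and $rt\ge2$. A policy may use the past states and private randomness. It is *feasible* if $x_0\sim\rho_0$ leads to $x_N\sim\rho_1$.

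**Problem 1 (GMM Steering over All Policies).** Find $\mathcal J^\star$, the infimum of $\mathbb E\mathcal J$ over feasible policies, and a feasible policy that nearly attains it.

**Assumption 1.** The controllability Gramian over the horizon $N$ is non-singular.

This assumption is in force throughout. The cheapest input sequence from $x_0=x$ to $x_N=y$ then solves a strictly convex quadratic program and is affine in $(x,y)$. Its cost has the form
$$c(x,y)=c_0(x)+c_1(y)-2x^{\mathrm T}Gy,$$
where $c_0,c_1$ are quadratic polynomials. We assume $G\ne0$, since otherwise the pairing of $x_0$ with $x_N$ is irrelevant. The one-step integrator with $R_0=I_n$ and no state cost has $c=\|x-y\|^2$ and $G=I_n$.

Running times refer to exact real arithmetic with elementary functions, singular value decompositions, and uniform and Gaussian random numbers.

## III. A Lower Bound for All Feasible Policies

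### A. Splitting the Cost

Write $x=\mu_i^0+(\Sigma_i^0)^{1/2}\xi$ and $y=\mu_j^1+(\Sigma_j^1)^{1/2}\eta$. Take singular value decompositions
$$(\Sigma_i^0)^{1/2}G(\Sigma_j^1)^{1/2}=U_{ij}^{\mathrm T}\Lambda_{ij}V_{ij},\qquad\kappa:=\max_{i,j}\|\Lambda_{ij}\|_{\mathrm{op}}.$$
If all covariances are at most $\sigma^2I_n$, then $\kappa\le\sigma^2\|G\|_{\mathrm{op}}$. Completing a square gives
$$c(x,y)=f_{ij}(\xi)+g_{ij}(\eta)+d_{ij}(\xi,\eta),\tag{3}$$
where
$$\begin{aligned}
f_{ij}(\xi)&=c_0(x)-2x^{\mathrm T}G\mu_j^1-\|U_{ij}\xi\|_{\Lambda_{ij}}^2,\\
g_{ij}(\eta)&=c_1(y)-2(\mu_i^0)^{\mathrm T}G(y-\mu_j^1)-\|V_{ij}\eta\|_{\Lambda_{ij}}^2,\\
d_{ij}(\xi,\eta)&=\|U_{ij}\xi-V_{ij}\eta\|_{\Lambda_{ij}}^2 .
\end{aligned}$$

Call the law of $(I,\xi,J,\eta)$ a *coupling* if $(I,\xi)\sim p\otimes\gamma$ and $(J,\eta)\sim q\otimes\gamma$. A feasible policy yields a coupling, by drawing $I$ and $J$ from their posterior distributions given $x_0$ and $x_N$. Conversely, a coupling yields a feasible policy: draw $(I,\xi)$ given $x_0$, draw $(J,\eta)$ given $(I,\xi)$, and apply the cheapest inputs leading to $y$. Hence
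$$\mathcal J^\star=\inf_{\text{couplings}}\mathbb E\,[f_{IJ}(\xi)+g_{IJ}(\eta)+d_{IJ}(\xi,\eta)].\tag{4}$$

The term $d_{ij}$ is nonnegative and vanishes when $V_{ij}\eta=U_{ij}\xi$. The optimal cost from component $i$ to component $j$ is therefore $C_{ij}=\mathbb Ef_{ij}+\mathbb Eg_{ij}$, with expectations under $\gamma$. The LP of [1] is
$$\mathcal J_{\mathrm{LP}}=\min\Big\{\sum_{i,j}\pi_{ij}C_{ij}:\ \pi\ge0,\ \sum_j\pi_{ij}=p_i,\ \sum_i\pi_{ij}=q_j\Big\}.$$

### B. The Bound and Its Error

Define
$$\mathcal J_{\mathrm{low}}=\sup_{W\in\mathbb R^{r\times t}}\Big\{\sum_ip_i\,\mathbb E\min_j(f_{ij}+W_{ij})+\sum_jq_j\,\mathbb E\min_i(g_{ij}-W_{ij})\Big\}.\tag{5}$$
If the expectations are moved inside the minima, (5) becomes a dual of the LP. The next theorem says that this interchange accounts for the whole loss of the LP, up to a dimension-free term.

**Theorem 1.** *For every instance of Problem 1,*
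$$\mathcal J_{\mathrm{low}}\le\mathcal J^\star\le\mathcal J_{\mathrm{low}}+2\kappa\big(\sqrt{\log r}+\sqrt{\log t}\big)^2 .$$
*As $rt\to\infty$, the supremum of $(\mathcal J^\star-\mathcal J_{\mathrm{low}})/\kappa$ over all instances with $r$ and $t$ components, in all dimensions, is $(2-o(1))(\sqrt{\log r}+\sqrt{\log t})^2$.*

*Proof.* Consider nonnegative functions $a_{ij}(\xi)$ and $b_{ij}(\eta)$ with $\sum_ja_{ij}=1$ and $\sum_ib_{ij}=1$. They form a convex set that is weakly compact in $L^2(\gamma)$. The minimax theorem, with $W$ as the multiplier, gives
$$\mathcal J_{\mathrm{low}}=\min\Big\{\sum_{i,j}\big(p_i\mathbb E[a_{ij}f_{ij}]+q_j\mathbb E[b_{ij}g_{ij}]\big):\ p_i\mathbb Ea_{ij}=q_j\mathbb Eb_{ij}\ \ \forall i,j\Big\}.\tag{6}$$
For any coupling, $a_{ij}=\mathbb P(J=j\mid I=i,\xi)$ and $b_{ij}=\mathbb P(I=i\mid J=j,\eta)$ are admissible in (6). Its cost is thus at least $\mathcal J_{\mathrm{low}}+\mathbb Ed_{IJ}$, which proves the lower bound.

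Now take a minimizer of (6), and draw $(I,J)$ from $\pi_{ij}=p_i\mathbb Ea_{ij}$. Given $(i,j)$, let $\xi\sim\gamma_{a_{ij}}$ and $\eta\sim\gamma_{b_{ij}}$. By (1), (2) and the rotation invariance of $\gamma$, both $U_{ij}\xi$ and $V_{ij}\eta$ can be coupled to one standard Gaussian vector so that
$$\big(\mathbb E[\|U_{ij}\xi-V_{ij}\eta\|^2\mid i,j]\big)^{1/2}\le\sqrt{2\log(p_i/\pi_{ij})}+\sqrt{2\log(q_j/\pi_{ij})}.$$
The result is a coupling of cost $\mathcal J_{\mathrm{low}}+\mathbb Ed_{IJ}$. Jensen's inequality gives $\sum\pi_{ij}\log(p_i/\pi_{ij})\le\log t$ and $\sum\pi_{ij}\log(q_j/\pi_{ij})\le\log r$. The upper bound follows from Minkowski's inequality.

It remains to prove sharpness. We have
$$U_{ij}^{\mathrm T}\Lambda_{ij}U_{ij}=\big((\Sigma_i^0)^{1/2}G\Sigma_j^1G^{\mathrm T}(\Sigma_i^0)^{1/2}\big)^{1/2},\tag{7}$$
and a similar formula holds for $V_{ij}$. So (4), (6) and $\kappa$ are continuous in the covariances, and an example with singular covariances suffices.

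Take $c=\|x-y\|^2$ on $\mathbb R^{r\times t}$ and uniform weights. Initial component $i$ has independent $\mathcal N(-s,1)$ entries in row $i$ and zeros elsewhere. Target component $j$ has independent $\mathcal N(s,1)$ entries in column $j$ and zeros elsewhere. Then $\kappa=1$ and $d_{ij}=(\xi_{ij}-\eta_{ij})^2$. Up to a constant, the cost of a coupling is
$$-2s\,\mathbb E[\xi_{IJ}-\eta_{IJ}]-2\,\mathbb E[\xi_{IJ}\eta_{IJ}],$$
and the last term is at most $2rt$ in absolute value.

Let $E_k=\sqrt{2\log k}+O(1)$ be the expected maximum of $k$ independent standard normal variables. The rules $J=\arg\max_j\xi_{Ij}$ and $I=\arg\min_i\eta_{iJ}$ both make $(I,J)$ uniform, so one coupling obeys both. It has $\mathbb E[\xi_{IJ}-\eta_{IJ}]=E_r+E_t$. Every coupling within $1$ of the optimum therefore has $\mathbb E[\xi_{IJ}-\eta_{IJ}]\ge E_r+E_t-(4rt+1)/(2s)$. Since $\mathbb Ed_{IJ}\ge(\mathbb E[\xi_{IJ}-\eta_{IJ}])^2$, we obtain $\liminf_{s\to\infty}(\mathcal J^\star-\mathcal J_{\mathrm{low}})\ge(E_r+E_t)^2$. ∎

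### C. The Loss of the LP in High Dimension

Consider $M$ copies of the system whose costs are added. The initial and target distributions are the GMMs
$$\sum_ip_i\,\mathcal N(\mu_i^0,\Sigma_i^0)^{\otimes M},\qquad\sum_jq_j\,\mathcal N(\mu_j^1,\Sigma_j^1)^{\otimes M}.$$
They describe a centrally controlled fleet whose members share an uncertain mode. The LP has value $M\mathcal J_{\mathrm{LP}}$. Let $\mathcal J_M^\star$ be the optimal cost.

Let $\mathcal E$ be the set of pairs $(i,j)$ used by some optimal solution of the LP, viewed as a bipartite graph. For each $i$, let $(Z_{ij})_j$ be a centered Gaussian vector with the covariance matrix of $(f_{ij}(\xi))_j$. For each $j$, define $(Z'_{ij})_i$ from $(g_{ij}(\eta))_i$ in the same way. Put
$$H(w)=\sum_ip_i\,\mathbb E\min_{j:(i,j)\in\mathcal E}(Z_{ij}+w_{ij})+\sum_jq_j\,\mathbb E\min_{i:(i,j)\in\mathcal E}(Z'_{ij}-w_{ij}),\qquad\chi=-\sup_{w\in\mathbb R^{\mathcal E}}H(w).$$

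**Theorem 2.** *Fix the data of one copy. Then $\chi\ge0$ and, as $M\to\infty$,*
$$\mathcal J_M^\star=M\mathcal J_{\mathrm{LP}}-\chi\sqrt M+O(1).$$
*If $\mathcal E$ is a matching, then $M\mathcal J_{\mathrm{LP}}-\mathcal J_M^\star$ is exponentially small in $M$. If $\mathcal E$ is not a matching, $G$ is non-singular, and each mixture has distinct components, then $\chi>0$.*

*Proof.* By strict complementarity, the LP has an optimal solution $\pi$ with support $\mathcal E$ and optimal dual variables $\phi_i,\phi'_j$ whose slacks $s_{ij}=C_{ij}-\phi_i-\phi'_j$ vanish on $\mathcal E$ and are positive elsewhere. The marginal constraints give
$$-H(w)=\sum_{(i,j)\in\mathcal E}\pi_{ij}\,\mathbb E\Big[\Big(Z_{ij}+w_{ij}-\min_{j'}(Z_{ij'}+w_{ij'})\Big)+\Big(Z'_{ij}-w_{ij}-\min_{i'}(Z'_{i'j}-w_{i'j})\Big)\Big],\tag{8}$$
with minima over edges of $\mathcal E$. Every term is nonnegative, so $\chi\ge0$. By (8), the differences of $w$ between adjacent edges are bounded on each superlevel set of $H$. Adding a constant to $w$ on a connected component of $\mathcal E$ leaves $H$ unchanged. Hence $H$ has a maximizer $w^\star$.

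For the fleet, $\kappa$ is unchanged, and $f_{ij}$ and $g_{ij}$ are replaced by sums of $M$ independent copies. Write these sums as $M\mathbb Ef_{ij}+\sqrt M\,Y_{ij}$ and $M\mathbb Eg_{ij}+\sqrt M\,Y'_{ij}$. Substitute $W_{ij}=M(\phi_i+s_{ij}/2-\mathbb Ef_{ij})+\sqrt M\,w_{ij}$ in (5). The lower bound becomes $M\mathcal J_{\mathrm{LP}}+\sqrt M\sup_wH_M(w)$, where
$$H_M(w)=\sum_ip_i\,\mathbb E\min_j\Big(Y_{ij}+w_{ij}+\tfrac{\sqrt M}2s_{ij}\Big)+\sum_jq_j\,\mathbb E\min_i\Big(Y'_{ij}-w_{ij}+\tfrac{\sqrt M}2s_{ij}\Big).$$

A normalized sum of $M$ centered i.i.d. vectors with finite fourth moment is within $O(M^{-1/2})$ of its Gaussian limit in 2-Wasserstein distance [16]. Replacing $Y,Y'$ by $Z,Z'$ thus changes $H_M$ by $O(M^{-1/2})$, uniformly in $w$. After this replacement the function is at most $H$. At $w^\star$, extended by zero, it differs from $H(w^\star)$ by an exponentially small amount, because the slacks outside $\mathcal E$ are positive. So $\sup H_M=-\chi+O(M^{-1/2})$, and Theorem 1 gives the expansion.

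If $\mathcal E$ is a matching, then $-H_M(0)$ is bounded by a finite sum of terms $\mathbb E(Y_{ij'}-Y_{ij}-\sqrt M s_{ij}/2)_+$ with $s_{ij}>0$, and of similar terms in $Y'$. Quadratic polynomials of Gaussian vectors have exponential moments near zero. These terms are therefore exponentially small by Chernoff's bound. Since $\mathcal J^\star_M\le M\mathcal J_{\mathrm{LP}}$, the second claim follows.

Finally, suppose that $\chi=0$ and that $(i,j),(i,j')\in\mathcal E$. Then (8) at $w^\star$ shows that $Z_{ij}-Z_{ij'}$ is constant, so $f_{ij}-f_{ij'}$ is constant. If $G$ is non-singular, the linear terms give $\mu_j^1=\mu_{j'}^1$, and (7) gives $\Sigma_j^1=\Sigma_{j'}^1$. For distinct components this forces $j=j'$. Edges with a common target are treated in the same way, so $\mathcal E$ is a matching. ∎

**Remark 1.** The graph $\mathcal E$ can be a matching only if $q$ is a permutation of $p$. Under the non-degeneracy conditions of Theorem 2, all other weights lead to a loss of order $\sqrt M$.

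## IV. Near-Optimal Exact Steering

To remove the error in Theorem 1, we replace $W$ by a function of a noisy observation of the state. We first show that every such function gives a lower bound. We then convert it into a feasible policy, and finally optimize it.

### A. Refined Lower Bounds

Fix $\theta>0$, and define
$$P_{ij}=\big(4\Lambda_{ij}(\theta I_n+4\Lambda_{ij})^{-1}\big)^{1/2},\qquad\mathcal K_{ij}(x)=\mathcal N(P_{ij}x,\ I_n-P_{ij}^2).$$
The kernel $\mathcal K_{ij}$ is reversible with respect to $\gamma$.

A *label* is $\ell=(i,j,z,\omega)$, where $z\in\mathbb R^n$ and $\omega=(\omega_1,\omega_2,\dots)$ is a sequence of independent streams of random numbers. The streams are needed only in Section IV-D. Let $d\ell$ be the product of counting measure, $\gamma$ and the law of $\omega$. Its total mass is $rt$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ refer to it.

A *price* is a bounded measurable function $w(\ell)$. Define
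$$\begin{aligned}
\varphi_i(\xi)&=-\theta\log\sum_j\mathbb E_{z\sim\mathcal K_{ij}(U_{ij}\xi),\,\omega}\ e^{-(f_{ij}(\xi)+w(\ell))/\theta},\\
\psi_j(\eta)&=-\theta\log\sum_i\mathbb E_{z\sim\mathcal K_{ij}(V_{ij}\eta),\,\omega}\ e^{-(g_{ij}(\eta)-w(\ell))/\theta},\\
\mathcal D_\theta(w)&=\sum_ip_i\,\mathbb E\varphi_i+\sum_jq_j\,\mathbb E\psi_j .
\end{aligned}$$

**Proposition 1.** *Every price satisfies $\mathcal D_\theta(w)\le\mathcal J^\star$.*

*Proof.* Let $k$ and $k'$ be the densities of $\mathcal K_{ij}(U_{ij}\xi)$ and $\mathcal K_{ij}(V_{ij}\eta)$. Keep one term of each sum and apply the Cauchy–Schwarz inequality:
$$e^{-(\varphi_i+\psi_j)/\theta}\ge e^{-(f_{ij}+g_{ij})/\theta}\Big(\int\sqrt{kk'}\Big)^2 .$$
Since $P_{ij}^2(I_n-P_{ij}^2)^{-1}=4\Lambda_{ij}/\theta$, Gaussian integration gives $(\int\sqrt{kk'})^2=e^{-d_{ij}/\theta}$. Thus $\varphi_i(\xi)+\psi_j(\eta)\le c(x,y)$ by (3). Now integrate against any coupling. ∎

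A price also defines a random choice of label. Put
$$a(\xi,\ell)=e^{(\varphi_i(\xi)-f_{ij}(\xi)-w(\ell))/\theta},\qquad b(\eta,\ell)=e^{(\psi_j(\eta)-g_{ij}(\eta)+w(\ell))/\theta}.$$
A *source* $(i,\xi)\sim p\otimes\gamma$ draws $(j,z,\omega)$ with density $a$ relative to counting measure, $\mathcal K_{ij}(U_{ij}\xi)$ and the law of $\omega$. A *target* $(j,\eta)\sim q\otimes\gamma$ draws $(i,z,\omega)$ with density $b$ in the same way. Set
$$v=(I_n-P_{ij}^2)^{-1/2}(U_{ij}\xi-P_{ij}z),\qquad v'=(I_n-P_{ij}^2)^{-1/2}(V_{ij}\eta-P_{ij}z).$$
Because $\Lambda_{ij}(I_n-P_{ij}^2)\preceq\frac\theta4I_n$, a source and a target with the same label satisfy
$$d_{ij}(\xi,\eta)\le\tfrac\theta4\|v-v'\|^2 .\tag{9}$$

By reversibility, $(\ell,v)$ has density $p_ia$ and $(\ell,v')$ has density $q_jb$ with respect to $d\ell\otimes\gamma$. Let $\alpha(\ell)$ and $\beta(\ell)$ be the densities of the two labels. Let $\bar\alpha_{ij}$ and $\bar\beta_{ij}$ be their integrals over $(z,\omega)$.

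From now on, $\mathbb Ef$ and $\mathbb E\log a$ are taken over a source and its label, and $\mathbb Eg$ and $\mathbb E\log b$ over a target and its label. With $\mathcal H=\mathbb E\log a+\mathbb E\log b+\log(rt)$, the definitions give
$$\mathbb Ef+\mathbb Eg+\theta\mathcal H=\mathcal D_\theta(w)+\theta\log(rt)-\langle w,\alpha-\beta\rangle.\tag{10}$$
Moreover,
$$0\le\int\alpha\,\mathrm{KL}(v\mid\ell)\,d\ell+\int\beta\,\mathrm{KL}(v'\mid\ell)\,d\ell\le\mathcal H.\tag{11}$$
Indeed, the first integral equals $\mathbb E\log a+\mathbb E\log(p_i/\alpha)$, and $\mathbb E\log(p_i/\alpha)\le\log\int p_i\,d\ell=\log t$ by Jensen's inequality. The second integral is bounded in the same way.

### B. Exact Sampling Tools

The densities $\alpha$ and $\beta$ are not available in closed form. As in the theory of Bernoulli factories [17], we work instead with coins of unknown bias. Fix $0<\varepsilon\le\kappa$, and put
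$$\Delta=\sum_{i,j}\big(\|f_{ij}\|_{L^2(\gamma)}+\|g_{ij}\|_{L^2(\gamma)}\big)+4\kappa(n+1),$$
$$L_1=2\kappa\log(rt\kappa^2/\varepsilon^2),\qquad L_2=\Delta^2/\varepsilon,\qquad\Gamma=e^{2L_1/\theta}.$$
We use prices of the form
$$w(\ell)=W_{ij}+h(\ell),\qquad|h|\le L_1,\quad|W_{ij}|\le L_2 .\tag{12}$$
We say that $h$ has *evaluation time* $T$ if, for every $(i,j,z)$, computing $h(\ell)$ takes time at most $T$ on average over $\omega$.

**Proposition 2.** *For a price of the form (12), $a,b\le\Gamma$. Given $(i,\xi)$, each of the following takes expected time $\Gamma\,(T+\mathrm{poly}(n,r,t))$:*

- *drawing a label;*
- *tossing a coin of bias $p_ia(\xi,\ell)/\Gamma$, for a label whose value $h(\ell)$ is known.*

*The same holds for targets. When $h=0$, one may replace $\Gamma$ by $1$.*

*Proof.* Propose $j$ with probability $s_j\propto e^{-(f_{ij}(\xi)+W_{ij})/\theta}$, then $z\sim\mathcal K_{ij}(U_{ij}\xi)$ and a fresh $\omega$. Let $\varrho(\ell)=e^{-(h(\ell)+L_1)/\theta}\in[1/\Gamma,1]$, and let $\bar\varrho$ be its mean under the proposal. Then $a=s_j\varrho(\ell)/\bar\varrho\le\Gamma$.

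Accept a proposal when a fresh uniform number is at most its value of $\varrho$. This draws a label after at most $\Gamma$ proposals on average. The uniform number of the accepted proposal is at most $1/\Gamma$ with probability $1/(\Gamma\bar\varrho)$. Intersecting this event with an independent event of the known probability $p_is_j\varrho(\ell)$ gives the coin for a prescribed $\ell$. For $h=0$, replace $L_1$ by $0$. ∎

Drawing $v\sim\gamma$ first turns this coin into one of bias $\alpha(\ell)/\Gamma$, and similarly for $\beta$.

**Proposition 3.** *For each integer $K\ge1$ there is a nonnegative symmetric function $\nu$ on $[0,1]^2$ with*
$$\min(x,x')-K^{-1/2}\le\nu(x,x')\le\min(x,x')$$
*and the following property. Given coins of biases $x>0$ and $x'$, a coin of bias $\nu(x,x')/x$ can be produced from at most $2K$ tosses.*

*Proof.* Let $X\sim\mathrm{Bin}(K,x)$ and $X'\sim\mathrm{Bin}(K,x')$ be independent, and set $\nu=\mathbb E\min(X,X')/K$. The lower bound follows from $\mathbb E|X/K-x|\le1/(2\sqrt K)$, and the upper bound is immediate. Let $\tilde X\sim1+\mathrm{Bin}(K-1,x)$ be independent of $X'$. The identity $\mathbb E[XF(X)]=Kx\,\mathbb EF(\tilde X)$ gives $\nu/x=\mathbb E\min(1,X'/\tilde X)$. So it suffices to accept with probability $\min(1,X'/\tilde X)$. ∎

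The next tool is the rank-matching method of [12]. We include a proof of the form we need.

**Proposition 4.** *Suppose that coins of biases $\tau(x)$ and $\tau'(x)$ can be tossed at any $x\in\mathbb R^n$, that $\bar\tau,\bar\tau'>0$, and that $0<\zeta\le1$. Then $v\sim\gamma_\tau$ can be converted into $v'\sim\gamma_{\tau'}$ with*
$$\mathbb E\|v-v'\|^2\le4(1+\zeta)\big(\mathrm{KL}(\gamma_\tau)+\mathrm{KL}(\gamma_{\tau'})\big)+2\zeta,$$
*using $\mathrm{poly}(n/\zeta)\,(1/\bar\tau+1/\bar\tau')$ tosses on average.*

*Proof.* For $k=1,\dots,n$, draw $K-1$ samples from the conditional law of $v_k$ given $v_{<k}$, and find the rank of $v_k$ among the $K$ values. Then draw $K$ samples from the conditional law, under $\gamma_{\tau'}$, of coordinate $k$ given $v'_{<k}$. Let $v'_k$ be the sample of the same rank. The rank is uniform and independent of the earlier steps, so $v'\sim\gamma_{\tau'}$ exactly.

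Define $\hat v$ and $\hat v'$ as in (2). Then $\hat v_k$ and $\hat v'_k$ are order statistics, of the same uniform rank, of two independent standard normal samples of size $K$. If $\Phi_K$ and $\Phi'_K$ are the empirical distribution functions of these samples, then
$$\mathbb E|\hat v_k-\hat v'_k|=\int\mathbb E|\Phi_K-\Phi'_K|\le\int\sqrt{2\Phi(1-\Phi)/K}=O(K^{-1/2}).$$
Fourth moments are bounded, so Hölder's inequality gives $\mathbb E\|\hat v-\hat v'\|^2=O(nK^{-1/3})$. This is at most $\zeta^2$ for some $K=O(n^3/\zeta^6)$. By (2),
$$(\mathbb E\|v-v'\|^2)^{1/2}\le\sqrt{2\mathrm{KL}(\gamma_\tau)}+\sqrt{2\mathrm{KL}(\gamma_{\tau'})}+\zeta,$$
and squaring gives the stated bound.

To draw a conditional sample, complete the prefix with standard normal coordinates until the coin accepts. If $\bar\tau(v_{<k})$ is the acceptance probability, the prefix has density $\bar\tau(v_{<k})/\bar\tau$ relative to the Gaussian measure. The mean number of tosses per sample is therefore at most $1/\bar\tau$, and likewise for $\tau'$. ∎

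### C. The Steering Policy

For a price of the form (12), define the nonnegative residuals
$$\mathcal G_1=L_1\|\alpha-\beta\|_1-\langle h,\alpha-\beta\rangle,\qquad\mathcal G_2=L_2\|\bar\alpha-\bar\beta\|_1-\langle W,\bar\alpha-\bar\beta\rangle .$$

**Proposition 5.** *Every price of the form (12) yields a feasible policy with*
$$\mathbb E\mathcal J\le\mathcal D_\theta(w)+\theta\log(rt)+\mathcal G_1+\mathcal G_2+11\varepsilon\tag{13}$$
*and expected running time $(T+1)\,\mathrm{poly}(n,m,N,r,t,\Gamma,\Delta/\varepsilon,\theta/\varepsilon)$. If $h=0$, the same holds with $\mathcal G_1$ replaced by $4\kappa\log(rt)$ and $\Gamma$ replaced by $1$.*

*Proof.* *Construction.* A *source run* draws a label $\ell$ and then stops at one of three stages.

1. Let $\nu_1=\Gamma\,\nu(\alpha/\Gamma,\beta/\Gamma)$. Stop with *outcome* $\ell$ with probability $\nu_1(\ell)/\alpha(\ell)$.
2. Let $\alpha_2(i,j)$ and $\beta_2(i,j)$ be the integrals of $\alpha-\nu_1$ and $\beta-\nu_1$ over $(z,\omega)$, and let $\nu_2=\nu(\alpha_2,\beta_2)$. If the run has not stopped, stop with outcome $(i,j)$ with probability $\nu_2/\alpha_2$.
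3. Otherwise, stop with outcome $\emptyset$.

A *target run* is defined symmetrically. Propositions 2 and 3 implement Stage 1. Independent runs through Stage 1 provide coins of biases $\alpha_2$ and $\beta_2$, so Proposition 3 also implements Stage 2. The outcomes of source and target runs have the same law, given by $\nu_1$, $\nu_2$ and the remaining mass.

The policy draws $(I,\xi)$ given $x_0$ and performs a source run from it. It then produces $(J,\eta)$ with the conditional law of a target run given the same outcome, as follows.

- For outcome $\ell$, the conditional laws of $v$ and $v'$ are $\gamma_\tau$ and $\gamma_{\tau'}$, with $\tau=p_ia/\Gamma$ and $\tau'=q_jb/\Gamma$. Apply Proposition 4.
- For outcome $(i,j)$, the conditional law of $U_{ij}\xi$ is $\gamma_\tau$, where $\tau$ is the probability that a run from $(i,\xi)$ selects $j$ and reaches Stage 2. Here $\bar\tau=\alpha_2/p_i$. The law of $V_{ij}\eta$ has the same form. Apply Proposition 4.
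- For outcome $\emptyset$, repeat independent target runs until one has this outcome.

Thus $(J,\eta)\sim q\otimes\gamma$, and steering to the corresponding point $y$ is feasible.

*Cost.* Let $\delta_2$ and $\delta_3$ be the probabilities of reaching Stages 2 and 3. Since $\alpha_2-\beta_2=\bar\alpha-\bar\beta$, Proposition 3 gives
$$\delta_2\le\tfrac12\|\alpha-\beta\|_1+rt\Gamma K^{-1/2},\qquad\delta_3\le\tfrac12\|\bar\alpha-\bar\beta\|_1+rtK^{-1/2}.\tag{14}$$
By (3), the expected cost is $\mathbb Ef+\mathbb Eg$ plus one correction for each stage.

At Stage 1 the correction is the contribution of $d_{ij}$. By (9), (11) and $\nu_1\le\min(\alpha,\beta)$, it is at most $(1+\zeta)\theta\mathcal H+\theta\zeta$.

At Stage 2, Jensen's inequality gives $\sum\alpha_2\log(p_i/\alpha_2)\le\delta_2\log(t/\delta_2)$, and similarly for $\beta_2$. By (1) and $\nu_2\le\min(\alpha_2,\beta_2)$, the contribution of $d_{ij}$ is at most $4\kappa(1+\zeta)\delta_2\log(rt/\delta_2^2)+2\kappa\zeta$.

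At Stage 3 the two labels may have different indices. The actual cost exceeds the terms counted in $\mathbb Ef+\mathbb Eg$ by at most
$$\sum_{i,j}\big(|f_{ij}(\xi)|+|g_{ij}(\eta)|\big)+2\kappa(\|\xi\|^2+\|\eta\|^2).$$
This variable has $L^2$ norm at most $\Delta$, so the correction is at most $\Delta\sqrt{\delta_3}$.

We have $\theta\mathcal H\le4L_1+\theta\log(rt)$ and $\delta_2\log(rt/\delta_2^2)\le1+\log(rt)$. A polynomially small $\zeta$ therefore makes the terms containing $\zeta$ sum to at most $\varepsilon$. The inequality $\delta\log(s/\delta)\le s$, with $s=\varepsilon/\kappa$, and the arithmetic–geometric mean inequality give
$$4\kappa\delta_2\log(rt/\delta_2^2)\le2L_1\delta_2+8\varepsilon,\qquad\Delta\sqrt{\delta_3}\le L_2\delta_3+\varepsilon .$$
Choose $K$ so that $(2L_1\Gamma+L_2)rtK^{-1/2}\le\varepsilon$. Then (10) and (14) yield (13).

For the variant with $h=0$, omit Stage 1. Then $\nu_1=0$ and $\delta_2=1$, and we use $\mathcal H\ge0$ in (10).

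*Running time.* One run uses Proposition 2 at most $O(K^2)$ times. Averaged over the outcomes, the factor $1/\bar\tau+1/\bar\tau'$ in Proposition 4 is at most
$$\int\nu_1\Big(\frac\Gamma\alpha+\frac\Gamma\beta\Big)d\ell+\sum_{i,j}\nu_2\Big(\frac{p_i}{\alpha_2}+\frac{q_j}{\beta_2}\Big)\le2rt\Gamma+r+t .$$
Stage 3 occurs with probability $\delta_3$ and then needs $1/\delta_3$ target runs on average. Each toss or run uses fresh randomness and has uniformly bounded expected duration. The time bound follows from Wald's inequality. ∎

### D. Computing the Price

It remains to make the residuals small. We use Frank–Wolfe steps, for which $\mathcal G_1$ and $\mathcal G_2$ are the usual gap functions [18]. Below, "poly" denotes a universal polynomial in $n,m,N,r,t$ and $\Delta/\varepsilon$, and
$$\mathcal X=\exp\Big(O\big((\kappa/\varepsilon)^4\log^6(rt\kappa/\varepsilon)\big)\Big)$$
with an absolute implied constant.

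**Proposition 6.** *Suppose that $\theta\varepsilon\le4\min(L_1,L_2)^2$. A randomized procedure returns a price of the form (12) with $\mathbb E\mathcal G_1\le4\varepsilon$ and $\mathbb E\mathcal G_2\le\varepsilon$. For $\theta=\varepsilon/\log(rt)$, its expected running time and the evaluation time of $h$ are at most $\mathrm{poly}\cdot\mathcal X$. For this $\theta$, a price with $h=0$ and $\mathbb E\mathcal G_2\le\varepsilon$ can be found in time $\mathrm{poly}$.*

*Proof.* Adding a bounded function $w'$ to the price changes $\varphi_i(\xi)$ by $-\theta\log\mathbb E[e^{-w'(\ell)/\theta}\mid i,\xi]$, and changes $\psi_j$ analogously. Hoeffding's lemma and Jensen's inequality give
$$\langle w',\alpha-\beta\rangle-\|w'\|_\infty^2/\theta\le\mathcal D_\theta(w+w')-\mathcal D_\theta(w)\le\langle w',\alpha-\beta\rangle.\tag{15}$$
We also use the elementary inequality
$$x\operatorname{sgn}\hat x\ge|x|-2|\hat x-x|.\tag{16}$$

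*Updating $W$.* Fix $h$ and an accuracy $\delta\le\varepsilon$. Estimate $\bar\alpha-\bar\beta$ from $\lceil(2rtL_2/\delta)^2\rceil$ labels of each kind, and let $S$ be the matrix of signs of the estimate. By (16),
$$L_2\,\mathbb E\langle S,\bar\alpha-\bar\beta\rangle\ge L_2\|\bar\alpha-\bar\beta\|_1-\delta .$$
Replace $W$ by $W+\lambda_2(L_2S-W)$, where $\lambda_2=\theta\delta/(4L_2^2)\le1$. This preserves (12). By (15), the expected increase of $\mathcal D_\theta$ is at least $\lambda_2(\mathcal G_2-2\delta)$. Starting from $W=0$, the total increase cannot exceed $2L_2$. An iterate chosen uniformly among the first $\lceil2L_2/(\lambda_2\delta)\rceil$ therefore has $\mathbb E\mathcal G_2\le3\delta$. Taking $h=0$ and $\delta=\varepsilon/3$ proves the last claim.

*Updating $h$.* Let $\lambda_1=\theta\varepsilon/(4L_1^2)\le1$ and $h_0=0$. Suppose that $h_k$ depends on $\omega$ only through $\omega_1,\dots,\omega_k$. Obtain $W_k$ from the preceding step with $\delta=\lambda_1\varepsilon/3$, and let $\alpha,\beta$ belong to the price $W_k+h_k$.

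Define a function $S_k(\ell)$ as follows. Use the stream $\omega_{k+1}$ to toss $K_1=\lceil(2rt\Gamma L_1/\varepsilon)^2\rceil$ coins of each of the biases $\alpha(\ell)/\Gamma$ and $\beta(\ell)/\Gamma$. Let $S_k(\ell)$ be the sign of the difference of the two counts. The densities $\alpha$ and $\beta$ do not depend on $\omega_{k+1}$, so integrating (16) gives
$$L_1\langle S_k,\alpha-\beta\rangle\ge L_1\|\alpha-\beta\|_1-\varepsilon .$$
Set $h_{k+1}=h_k+\lambda_1(L_1S_k-h_k)$. By (15), this increases $\mathcal D_\theta$ by at least $\lambda_1(\mathcal G_1-2\varepsilon)$.

Let $\Psi(h)$ be the maximum of $\mathcal D_\theta(W+h)$ over $|W_{ij}|\le L_2$. The right side of (15) gives $\mathcal D_\theta(W_k+h_k)\ge\Psi(h_k)-\mathcal G_2$. Hence
$$\mathbb E\Psi(h_{k+1})\ge\mathbb E\Psi(h_k)+\lambda_1(\mathbb E\mathcal G_1-3\varepsilon).$$
We also have $\Psi(h)-\Psi(0)\le2L_1$. Put $k_{\max}=\lceil2L_1/(\lambda_1\varepsilon)\rceil$. For $k$ uniform on $\{0,\dots,k_{\max}-1\}$, the price $W_k+h_k$ then has the required residuals.

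*Running time.* The functions $h_k$ are never tabulated. We store the matrices $W_k$ and evaluate $h_k$ recursively, once for each label. By Proposition 2, the evaluation times satisfy
$$T_{k+1}\le T_k+2K_1\Gamma\,(T_k+\mathrm{poly}(n,r,t)).$$
The factor $K_1\Gamma$ involves neither $n$ nor $\Delta$. For $\theta=\varepsilon/\log(rt)$ we have $\log(K_1\Gamma)=O(L_1/\theta)$ and $k_{\max}=O(L_1^3/(\theta\varepsilon^2))$. Thus
$$T_k\le\mathrm{poly}\cdot\exp\big(O(L_1^4/(\theta\varepsilon)^2)\big)\le\mathrm{poly}\cdot\mathcal X .$$
The updates of $W$ request only polynomially many labels in total, which gives the same bound for the whole procedure. ∎

**Theorem 3.** *For every instance of Problem 1 and every $0<\varepsilon\le\kappa$, the following hold.*

1. *For every $\theta>0$,*
$$\sup_w\mathcal D_\theta(w)\le\mathcal J^\star\le\sup_w\mathcal D_\theta(w)+\theta\log(rt).$$
2. *There is a feasible policy of cost at most $\mathcal J^\star+4\kappa\log(rt)+\varepsilon$ with expected running time $\mathrm{poly}(n,m,N,r,t,\Delta/\varepsilon)$.*
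3. *There is a feasible policy of cost at most $\mathcal J^\star+\varepsilon$ with expected running time*
$$\mathrm{poly}(n,m,N,r,t,\Delta/\varepsilon)\cdot\exp\Big(O\big((\kappa/\varepsilon)^4\log^6(rt\kappa/\varepsilon)\big)\Big).$$

*The running times include all computation from the problem data. The costs are averaged over all random choices.*

*Proof.* The left inequality in part 1 is Proposition 1. For fixed $\theta$, the hypothesis of Proposition 6 holds for all small $\varepsilon$. Propositions 5 and 6 then give $\mathcal J^\star\le\sup_w\mathcal D_\theta(w)+\theta\log(rt)+16\varepsilon$. Let $\varepsilon\to0$.

For parts 2 and 3, take $\theta=\varepsilon/\log(rt)$, which satisfies that hypothesis. Compute a price by Proposition 6, independently of $x_0$, and apply Proposition 5. For part 2, use the variants with $h=0$. Since $\mathcal D_\theta(w)\le\mathcal J^\star$, the claims hold with $17\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

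**Remark 2.** The terminal distribution equals $\rho_1$ for every realization of the price, so sampling errors do not affect feasibility. As in [1], the inputs depend only on $x_0$ and on random choices made at time zero. Unlike in [1], the intermediate states need not follow a GMM.

## V. Examples

Both examples use $c=\|x-y\|^2$ and are worked out analytically.

### A. Two Target Variances

Steer $\mathcal N(0,I_M)$ to $\frac12\mathcal N(0,I_M)+\frac12\mathcal N(0,4I_M)$. For one copy, $\mathcal J_{\mathrm{LP}}=1/2$ and $\kappa=2$. The difference $f_{11}-f_{12}=\xi^2$ has variance $2$, so $\chi=\frac12\mathbb E|Z_{11}-Z_{12}|=1/\sqrt\pi$. Theorem 2 gives
$$\mathcal J_M^\star=\frac M2-\sqrt{\frac M\pi}+O(1),$$
whereas the policy of [1] costs $M/2$. Here, as for every fleet in Section III-C, $\Delta=O(M)$. For fixed $\varepsilon$, Theorem 3 therefore recovers all but $\varepsilon$ of the loss in expected time polynomial in $M$.

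### B. Many Target Modes

Steer $\mathcal N(0,I_t)$ to $\frac1t\sum_j\mathcal N(s\mathbf e_j,I_t)$, where $s>0$ and the $\mathbf e_j$ are the coordinate vectors. Then $\kappa=1$, $\mathcal J_{\mathrm{LP}}=s^2$ and $f_{1j}=-2s\xi_j$. By symmetry and concavity, $W=0$ is optimal in (5). With $E_t$ as in the proof of Theorem 1,
$$s^2-2sE_t\le\mathcal J^\star\le s^2-2sE_t+2\log t .$$
At $s=\sqrt{2\log t}$, this gives $\mathcal J^\star/\mathcal J_{\mathrm{LP}}\le2(1-E_t/s)$, which tends to zero as $t\to\infty$. In this example almost the whole cost of the LP can be saved.

## VI. Conclusion

For noise-free linear systems with quadratic cost, a concave program with as many variables as the LP of [1] determines the optimal GMM steering cost up to $2\kappa(\sqrt{\log r}+\sqrt{\log t})^2$. For non-degenerate fleets of $M$ systems, the LP loses an explicit multiple of $\sqrt M$ unless its solution is a unique matching. The loss can be reduced to any $\varepsilon$, without a grid and with the terminal distribution still exact.

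The running-time exponents are large, and we make no claim of practical speed. We have not determined whether the time in part 3 of Theorem 3 can be made polynomial in $rt$ and $\kappa/\varepsilon$. Process noise and state or input constraints are also outside the present analysis.
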